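# How Many Step Sizes Does Local SGD Need? Tight Rates for Multi-stage Local Updates under First-order Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel et al. (2024) showed that bounding the clients' gradients at the optimum does not let local SGD beat mini-batch SGD. They left open the relaxed first-order assumption of Karimireddy et al. (2020), and they suggested lowering the inner step size, or switching to mini-batch SGD, late in training. We determine how much such schedules can gain under that assumption on smooth convex problems. We prove a lower bound for every stable schedule with $S$ constant-step stages, and an upper bound that matches it in the noiseless case. For a fixed number of stages and a fixed dissimilarity constant, the barrier $HB^2/R$ becomes exactly $HB^2/R^{2S}$. One step size therefore ties accelerated mini-batch SGD, two beat it, and exponential convergence is possible but needs unboundedly many. Switching to mini-batch SGD is strictly suboptimal: it gives $R^{-3}$, while a second local stage gives $R^{-4}$.

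## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1M\sum_{m\in[M]}F_m(x),$$

where machine $m$ holds a convex, $H$-smooth objective $F_m$, and $F$ has a minimizer of norm at most $B$. The machines communicate $R$ times, and each computes $K$ stochastic gradients between communications. Local SGD spends these gradients on $K$ sequential steps, while mini-batch SGD spends them on one step. The central question is which notions of similarity between the $F_m$ make the first choice better.

Patel et al. (2024) proved that a shared optimum is not enough. Local SGD can then have error $HB^2/R$, and every zero-respecting method can have error $HB^2/R^2$, however large $K$ is. They turned to bounded Hessian dissimilarity, and Patel et al. (2025, 2026) confirmed that it helps.

Their Appendix A.1 sets aside one first-order assumption for future work.

**Assumption 1** (Karimireddy et al., 2020). There are $\zeta_\star\ge0$ and $D\ge1$ such that, for all $x\in\mathbb R^d$,

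$$\frac1M\sum_{m\in[M]}\|\nabla F_m(x)\|^2\le\zeta_\star^2+D^2\|\nabla F(x)\|^2 .$$

The known guarantee under this assumption contains the term $D^2HB^2/R$, so it shows no benefit from local steps. Separately, Section 5.1 of Patel et al. (2024) discusses decreasing the inner step size and, as a simpler substitute, the two-stage method of Hou et al. (2022), which ends with mini-batch steps. We show that these two topics are linked: under Assumption 1, the number of stages sets the convergence exponent.

**1. Few stages force a polynomial rate.** Theorem 1 is a lower bound for every stable $S$-stage schedule, with arbitrary inner step sizes, outer step sizes and averaging weights. For fixed $S$ and $D\ge4$ it reads

$$\frac{HB^2}{KR}+\min\left\{\frac{HB^2}{R},\ \frac{HB^2}{R^{2S}}+\frac{(H\zeta_\star^2B^4)^{1/3}}{R^{2S/3}}+\frac{\zeta_\star B}{\sqrt R}\right\}.\tag{1}$$

**2. The lower bound is attained.** Theorem 2 shows that (1) is the exact noiseless rate. With enough stages, the terms that depend on $S$ decay exponentially in $R/D^2$. In particular:

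> ***A first-order assumption suffices for local SGD to beat accelerated mini-batch SGD exponentially, without strong convexity, Hessian similarity, momentum or control variates.***

**3. A mini-batch stage is worth half a local stage.** When $\zeta_\star=0$, finishing with mini-batch steps improves the exponent from $2$ to exactly $3$ (Proposition 2). Finishing with a smaller local step size improves it to $4$.

**Notation.** The symbols $\preceq,\succeq,\cong$ hide universal constants, and $[n]=\{1,\dots,n\}$. Inequalities between vectors are entrywise, and $e_1$ is the first standard basis vector.

## 2 Setting and Preliminaries

| Result | Bound on $F(\hat x)-F^\star$ |
|---|---|
| Mini-batch SGD, plain and accelerated | $\frac{HB^2}{R}$ and $\frac{HB^2}{R^2}$ |
| Local SGD upper bound (Karimireddy et al., 2020) | $\frac{D^2HB^2}{R}+\frac{(H\zeta_\star^2B^4)^{1/3}}{R^{2/3}}$ |
| Upper bound with Hessian dissimilarity $\tau$ (Patel et al., 2026) | $\frac{HB^2}{KR}+\frac{\tau B^2}{\sqrt R}+\frac{\zeta_\star B}{\sqrt R}$ |
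| **$S$ stages, tight** (Theorems 1 and 2) | Equation (1) |
| **Local then mini-batch, $\zeta_\star=0$, tight** (Proposition 2) | $\frac{HB^2}{KR}+\frac{D^4HB^2}{R^3}$ |
| **Any number of stages, tight** (Proposition 1, Corollary 1) | $\frac{HB^2}{KR}+\min\{\frac{HB^2}{R},\frac{\zeta_\star B}{\sqrt R}\}+\frac{HB^2}{D^2}e^{-\Theta(R/D^2)}$ |

*Table 1: Earlier and new rates in the noiseless case, for $D\ge4$ and $R\ge1200D^2$.*

Stochastic gradients are unbiased, use fresh samples, and have variance at most $\sigma^2$. Let $\mathcal P^{H,B,\sigma}_{\zeta_\star,D}$ be the class of problems described above that satisfy Assumption 1, in any dimension. Write $F^\star=\min F$.

**Remark 1 (The class allows large heterogeneity).** With $\zeta_\star=0$, Assumption 1 is the strong growth condition (Schmidt and Le Roux, 2013), used in federated learning by Li et al. (2020). Suppose that $F_m$ depends only on the projection of $x$ onto a subspace $V_m$, and that $\|\sum_mv_m\|^2\ge a\sum_m\|v_m\|^2$ whenever $v_m\in V_m$. Then the assumption holds with $\zeta_\star=0$ and $D^2=M/a$, whatever the losses and their conditioning. The two-machine motivating example in Section 3 of Patel et al. (2024) has $D^2=2$, although its Hessians differ by $H$.

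**Definition 1 (Schedules).** A *stage* is given by step sizes $\eta,\beta>0$, a number of local steps $k\in[K]$, a length $n\ge1$, and a probability vector $(w_0,\dots,w_n)$. Starting from its input $x_0$, it runs $n$ rounds. In round $r$, each machine takes $k$ SGD steps of size $\eta$ from $x_{r-1}$ and reaches $x^m_{r,k}$. Then

$$x_r=x_{r-1}+\frac\beta M\sum_{m\in[M]}\big(x^m_{r,k}-x_{r-1}\big).$$

The stage outputs $\sum_rw_rx_r$. An *$S$-stage schedule* chains at most $S$ stages of total length at most $R$, starting from $0$. It is fixed in advance and may depend on all parameters of the class. Its *error* $\mathcal E$ is the supremum of $\mathbb E F(\hat x)-F^\star$ over the class, where $\hat x$ is the final output.

Taking $w_n=1$ gives local SGD with piecewise constant step sizes, and taking $S=R$ allows new step sizes in every round. Without noise, $k=1$ is a mini-batch stage.

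If every machine holds $\frac h2x^2$, a noiseless round multiplies $x$ by $1-\theta(h)$, where

$$\theta(h):=\beta\big(1-(1-\eta h)^k\big).$$

We call a schedule *stable* if each stage has $\eta H\le2$ and $\theta(h)\le2$ for all $h\in[0,H]$. This says that neither a local step nor a round increases the error on these quadratics. Large outer step sizes are allowed when the inner ones are small. Our question is:

> ***What is the smallest error of a stable $S$-stage schedule on $\mathcal P^{H,B,\sigma}_{\zeta_\star,D}$?***

The answer is expressed through an effective smoothness constant $H_S$ and a rate $\Psi_S$:

$$H_S(c):=H\Big(\frac{cD^2S}{R}\Big)^{2(S-1)},\qquad \Psi_S(c,\nu):=\frac{D^2H_S(c)B^2}{R^2}+\frac{(H_S(c)\nu^2B^4)^{1/3}}{R^{2/3}}+\frac{\nu B}{\sqrt R}.$$

## 3 The Cost of Using Few Stages

The following picture guides our construction. Consider a stage of $n$ rounds and a direction whose curvature is so low that the iterate is still moving along it when the stage ends. Each round covers about a $1/n$ fraction of the distance. Now couple this direction to a second one, in which the machines' updates largely cancel. The second direction needs at least about $D^2$ rounds to catch up, whatever its curvature. It therefore lags by about $D^2/n$ times the original distance.

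We are free to choose the second curvature so that this direction is the slow one for the next stage. Repeating the construction passes the error along a chain, with a loss of $D^2/n$ per stage. The last direction has curvature $H$.

**Theorem 1.** *Let $M\ge2$, $D\ge4$ and $R\ge D^2S$. For all $K,H,B,\zeta_\star,\sigma$, every stable $S$-stage schedule satisfies*

$$\mathcal E\succeq\frac{HB^2}{KR}+\min\Big\{\frac{HB^2}{R},\ \Psi_S(2^{-15},\zeta_\star)\Big\}.$$

*The hard instances are noiseless and have dimension at most $2S+2$.*

The proof is in Appendix A. It builds on an observation of Patel et al. (2024): on a rank-one quadratic, many local steps act like a single step. We keep this property for a whole chain by extending the coupled directions to an orthonormal system on each machine, which is a standard dilation. Each round then acts through a matrix with nonnegative entries, so different stages cannot cancel one another's errors. This construction is quadratic and gives both terms that depend on $S$.

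The same instances limit schedules with arbitrarily many stages.

**Proposition 1.** *For $M\ge2$ and $D\ge4$, every stable schedule satisfies*

$$\mathcal E\succeq\frac{HB^2}{KR}+\min\Big\{\frac{HB^2}{R},\frac{\zeta_\star B}{\sqrt R}\Big\}+\frac{HB^2}{D^2}e^{-32R/D^2}.$$

### 3.1 Switching to Mini-batch SGD

**Proposition 2.** *Let $M\ge2$, $D\ge4$, $\zeta_\star=\sigma=0$ and $R\ge600D^2$. Among stable two-stage schedules whose second stage is a mini-batch stage, the optimal error is*

$$\mathcal E\cong\frac{HB^2}{KR}+\frac{D^4HB^2}{R^3}.$$

For two local stages the corresponding term is $D^6HB^2/R^4$. When $K$ is large, the switch to mini-batch steps thus loses a factor of order $R/D^2$.

## 4 Beating Accelerated Mini-batch SGD with Decreasing Step Sizes

Our upper bounds allow noise. Put $\nu^2:=\zeta_\star^2+\sigma^2/K$. Call a round or stage *vanilla* if $\beta=1$, $k=K$ and $\eta\le1/H$. Vanilla stages are stable.

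**Theorem 2.** *Let $D\ge1$ and $R\ge600D^2S$. There is a schedule of $S$ vanilla stages with nonincreasing step sizes such that*

$$\mathcal E\preceq\frac{HB^2}{KR}+\Psi_S(600,\nu).$$

When $\sigma=0$, a single mini-batch stage attains $HB^2/R$. Theorems 1 and 2 then differ only in numerical constants, including the one inside $H_S$. This amounts to a universal constant factor in $R$, uniformly in $S$ and $D$.

**Corollary 1.** *If $R\ge1200D^2$, the choice $S=\lfloor R/(1200D^2)\rfloor$ gives*

$$\mathcal E\preceq\frac{HB^2}{KR}+\frac{\nu B}{\sqrt R}+\frac{HB^2}{D^2}e^{-R/(1200D^2)}.$$

The exponential rate does not require averaging or restarts.

**Proposition 3.** *For every $R$, vanilla local SGD with a suitable nonincreasing sequence of step sizes has a last iterate satisfying*

$$\mathbb EF(x_R)-F^\star\preceq\frac{HB^2}{KR}+\frac{\nu B}{\sqrt R}+HB^2e^{-R/(10D^2)}.$$

**Remark 2 (Noise).** These bounds contain $\sigma B/\sqrt{KR}$, with no speedup in $M$. Theorem 1 of Woodworth et al. (2021) shows that, for $M\ge2$, every algorithm has error $\succeq\min\{HB^2/(R^2\log^2M),\ \sigma B/\sqrt{KR}\}$ on some homogeneous problem. The term is therefore necessary for any guarantee well below $HB^2/(R^2\log^2M)$.

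For the analysis, subtract a common constant from the $F_m$ so that $F^\star=0$. Define the Moreau envelope

$$\Phi_T(x):=\min_u\Big\{F(u)+\frac{\|x-u\|^2}{2T}\Big\},$$

and let $\operatorname{prox}_T(x)$ be the minimizer. The envelope is nonnegative and nonincreasing in $T$. It is small when $x$ is close to a good point, and $T$ sets how close. Assumption 1 enters through the following comparison.

**Lemma 1.** *For all $x,q_1,\dots,q_M\in\mathbb R^d$ and $s>0$,*

$$\Phi_{D^2s}(x)\le\frac1M\sum_{m\in[M]}\Big(F_m(q_m)+\frac{\|q_m-x\|^2}{2s}\Big)+\frac{s\zeta_\star^2}{2}.$$

So if each machine has its own good point near $x$, there is a common good point at most about $D$ times farther away. The constant $H$ does not appear. As a result, a round can lower the parameter of the envelope without raising its value, up to a term in $\nu^2$.

**Lemma 2.** *Let a vanilla round map $x$ to $x_+$, and let $t=\eta K$. For every $T\ge5D^2t$,*

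$$\mathbb E\,\Phi_{T-t}(x_+)\le\Phi_T(x)+\frac{2t^2\nu^2}{T}.$$

Iterating Lemma 2 for $n$ rounds lowers the parameter from about $nt$ to about $D^2t$, a ratio of $D^2/n$. That would give only the exponent $S$. Part (c) of the next lemma squares the ratio.

**Lemma 3.** *Let $n\ge5D^2$. Consider a vanilla stage of $3n$ rounds with input $y$, whose output $\hat y$ is the average of $x_{2n+1},\dots,x_{3n}$. Let $t=\eta K$ and $U=nt$. For any $e\ge3\Phi_U(y)+6t\nu^2$, put $Q=D^2te/n+t^2\nu^2$. Then:*

- *(a) $\mathbb EF(\hat y)\le2e+100HQ$.*
- *(b) $\mathbb E\,\Phi_a(\hat y)\le e+30D^2Q/a$ for every $a>0$.*
- *(c) $\mathbb E\,\Phi_{\lambda U}(\hat y)\le\Phi_U(y)+2U\nu^2/D^2$, where $\lambda=1200D^4/n^2$.*

Theorem 2 uses (b) for the first stage, (c) for the middle stages, and (a) for the last. The proofs are in Appendix B.

Several ingredients have precedents. Davis and Drusvyatskiy (2019) used the Moreau envelope as a potential for stochastic methods, and Hanzely and Richtárik (2020) linked local steps to a consensus penalty. Obtaining small gradients from a second phase of descent appears in Nesterov (2012). Decaying schedules for the last iterate of serial SGD were studied by Jain et al. (2019) and Ge et al. (2019). Crawshaw et al. (2025) analyze a different two-stage local method, with an increasing step size, for logistic regression.

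## 5 Discussion

The negative results of Patel et al. (2024) do not extend to Assumption 1 once $R$ is large compared with $D^2$. In that regime, each additional stage divides the effective smoothness by about $(R/(D^2S))^2$, and no stable schedule does better.

Our lower bounds concern predetermined stable schedules, and the hard instance may depend on the schedule. They do not cover momentum, adaptive step sizes or occasional unstable steps. Some lower limit on $D$ is necessary, since $D=1$ and $\zeta_\star=0$ is the homogeneous case, but we have not optimized the value $4$. Finally, we do not know whether the dependence on $\sigma$ in the middle term of $\Psi_S$ is tight.

## A Missing Details from Section 3

Replacing $H$ by $H/2$ changes each claimed lower bound by at most a factor of two. We may therefore assume that every stage has $\eta H\le1$ and $\theta(H)\le2$. Then $\theta$ is continuous and nondecreasing on $[0,H]$, with $\theta(0)=0$ and $\theta(h)\le\beta\eta kh$.

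Define the *duration* of stage $s$ as $\mathcal T_s:=\beta\eta k\sum_rrw_r$, using the parameters of that stage. Let $\mathcal T:=\sum_s\mathcal T_s$.

In the heterogeneous instances, $\lfloor M/2\rfloor$ machines hold a function $F_+$ and $\lfloor M/2\rfloor$ hold a function $F_-$. Any remaining machine holds $0$. Thus $F=\frac\omega2(F_++F_-)$, where $\omega:=2\lfloor M/2\rfloor/M\in[\frac23,1]$.

### A.1 Two Small Instances

**Lemma 4.** *We have $\mathcal E\ge\min\{HB^2/8,\ B^2/(16\mathcal T)\}$ and $\mathcal T\le4KR/H$. In particular, $\mathcal E\ge HB^2/(64KR)$.*

*Proof.* Give every machine $\frac h2(x-B)^2$, with $h=\min\{H,1/(2\mathcal T)\}$. Stage $s$ multiplies $B-x$ by

$$\sum_rw_r(1-\theta(h))^r\ge1-h\mathcal T_s,$$

because $(1-\theta)^r\ge1-r\theta$ for $\theta\in[0,2]$ and integers $r\ge0$. The product of these factors is at least $1-h\mathcal T\ge\frac12$. The error is therefore at least $hB^2/8$.

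For the second claim, fix a stage and take $h=\min\{H,1/(\eta k)\}$. Then

$$2\ge\theta(h)\ge\beta(1-e^{-\eta kh})\ge\beta\eta kh/2 .$$

Hence $\beta\eta k\le4\max\{1/H,\eta k\}\le4K/H$. ∎

The next instance is a Huber version of the two-dimensional example of Patel et al. (2024).

**Lemma 5.** $\mathcal E\ge\frac1{48}\min\{HB^2/R,\ \zeta_\star B/\sqrt R\}$.

*Proof.* Let $\psi(z)=\max_{|g|\le\zeta_\star}\{gz-g^2/(2H)\}$, $a=1/(2\sqrt R)$ and $b=\sqrt{1-a^2}$. Define

$$F_\pm(x,y)=\psi\big(a(B-x)\pm by\big).$$

These functions are convex and $H$-smooth, and they attain their minimum value $0$ at $(B,0)$. Their gradients have norm at most $\zeta_\star$, so Assumption 1 holds.

Start a round at $(x,0)$ with $z=a(B-x)\ge0$. On both types of machine, the argument of $\psi$ follows $z\leftarrow z-\eta\psi'(z)$, where $0\le\psi'(z)\le Hz$. Over $k$ steps it falls by the same amount $\Delta\in[0,(1-(1-\eta H)^k)z]$ on both.

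The displacements in $y$ cancel on averaging. The new value of $z$ is $z-\omega\beta a^2\Delta\ge(1-\frac1{2R})z$. Convex combinations preserve such lower bounds, so the final output has $y=0$ and $z\ge aB/2=B/(4\sqrt R)$. Now use $\psi(z)\ge\frac12\min\{Hz^2,\zeta_\star z\}$ and $\omega\ge\frac23$. ∎

### A.2 The Quadratic Chain

Fix $J\ge1$, curvatures $h_1,\dots,h_J\in(0,H]$, and a number $f\in[0,\zeta_\star/D^2]$. Let $N$ be the adjacency matrix of the path on $[J]$, and set

$$\Gamma=\frac{4I-N/2}{D^2},\qquad A=\Gamma^{1/2},\qquad C=(I-\Gamma)^{1/2},\qquad\Lambda=\operatorname{diag}(h_1,\dots,h_J).$$

The eigenvalues of $\Gamma$ lie in $[3/D^2,5/D^2]$. Since $D\ge4$, those of $I-\Gamma$ are also at least $3/D^2$. The matrix $\Gamma^{-1}=\frac{D^2}4\sum_{j\ge0}(N/8)^j$ has nonnegative entries. Put

$$g^\star=f\,\Gamma^{-1}e_1,\qquad z^\star=\Lambda^{-1}g^\star,\qquad z^\circ=z^\star+\frac BDe_1 .$$

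Then $z^\star\ge0$ and $\|g^\star\|\le\zeta_\star/3$. For $(x,y)\in\mathbb R^J\times\mathbb R^J$, define

$$F_\pm(x,y)=\frac12\big\|\Lambda^{1/2}(z^\circ+Ax\pm Cy)\big\|^2-f\big\langle e_1,\ A^{-1}x\mp C^{-1}y\big\rangle .$$

**Lemma 6.** *This instance lies in $\mathcal P^{H,B,0}_{\zeta_\star,D}$, and all server iterates have $y=0$. In terms of $z=z^\circ+Ax$,*

$$F(x,0)-F^\star\ge\frac{h_J}3(z_J-z_J^\star)^2.\tag{2}$$

*Let $\alpha(h)=4\omega\theta(h)/D^2\in[0,8/D^2]$ and $\alpha_i=\alpha(h_i)$. A round maps $z$ to*

$$z_i^+=(1-\alpha_i)z_i+\tfrac18\big(\alpha_{i-1}z_{i-1}+\alpha_{i+1}z_{i+1}\big)+\omega\beta\eta kf\,\mathbf 1\{i=1\},\tag{3}$$

*where terms with indices outside $[J]$ are omitted. In particular, $z\ge0$ throughout.*

*Proof.* The matrices $O_\pm=[A,\ \pm C]$ have orthonormal rows, so $F_\pm$ are convex and $H$-smooth. The vectors $\ell_\pm=f(A^{-1}e_1,\mp C^{-1}e_1)$ satisfy $O_\pm\ell_\pm=0$ and $\|\ell_\pm\|^2\le2f^2D^2/3$.

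Write $g=\Lambda(z^\circ+Ax)$ and $g'=\Lambda Cy$. Then

$$\nabla F_\pm=O_\pm^\top(g\pm g')-\ell_\pm,\qquad\nabla F=\omega\big(A(g-g^\star),\ Cg'\big).$$

The eigenvalue bounds and $3\omega\ge2$ give $D^2\|\nabla F\|^2\ge2\omega(\|g-g^\star\|^2+\|g'\|^2)$. Therefore

$$\frac1M\sum_m\|\nabla F_m\|^2=\omega\big(\|g\|^2+\|g'\|^2+\|\ell_+\|^2\big)\le D^2\|\nabla F\|^2+2\|g^\star\|^2+\|\ell_+\|^2 .$$

The last two terms sum to at most $\frac29\zeta_\star^2+\frac{2}{3D^2}\zeta_\star^2\le\zeta_\star^2$, so Assumption 1 holds.

The unique minimizer has $y=0$ and $z=z^\star$. This means $x=-\frac BDA^{-1}e_1$, which has norm at most $B$. Also $F(x,0)-F^\star=\frac\omega2\|\Lambda^{1/2}(z-z^\star)\|^2$, which gives (2).

Since $O_\pm O_\pm^\top=I$ and $O_\pm\ell_\pm=0$, a local step multiplies $z^\circ+Ax\pm Cy$ by $I-\eta\Lambda$. The displacement after $k$ steps from $(x,0)$ is thus

$$-O_\pm^\top\big(I-(I-\eta\Lambda)^k\big)z+\eta k\,\ell_\pm .$$

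The $y$-components cancel on averaging, and

$$z^+=z-\omega\Gamma\operatorname{diag}(\theta(h_i))\,z+\omega\beta\eta kf\,e_1 .$$

This is (3). Its coefficients are nonnegative because $\alpha_i\le\frac12$. ∎

Let $L=\lfloor D^2/16\rfloor$. Then $L\ge1$, $L\ge D^2/32$, and

$$(1-\alpha_i)^j\ge\tfrac12\qquad\text{for all }i\text{ and all }0\le j\le L.\tag{4}$$

**Lemma 7.** *Fix any block of consecutive stages, possibly empty, with lengths $n_s$. There are $J$, at most one more than the number of stages in the block, and $h_1,\dots,h_{J-1}$ such that, for every choice of $h_J$ and $f$,*

$$z_J(\text{output of the block})\ \ge\ z_1(\text{input of the block})\prod_s\frac{2^{-12}}{1+n_s/D^2}.$$

*Proof.* Call a stage of length $n$ *active* if $\alpha(H)>1/(2n)$ and $\sum_{r\ge L}w_r\ge\frac12$. Let $J-1$ be the number of active stages in the block. For the $i$-th active stage, use continuity to choose $h_i\in(0,H]$ with $\alpha(h_i)=1/(2n)$ in that stage.

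A stage that is not active retains at least a quarter of every coordinate. Indeed, if $\alpha(H)\le1/(2n)$, then by (3) each of its iterates retains at least half. Otherwise, more than half of the weight lies on rounds $r<L$, and (4) applies.

Now consider the $i$-th active stage, and let $Z$ be the value of $z_i$ at its input. Every iterate of the stage has $z_i\ge(1-\frac1{2n})^nZ\ge Z/2$. By (3), each round contributes at least $Z/(32n)$ to $z_{i+1}$.

By (4), at least half of each of the last $L$ contributions survives. So $z_{i+1}\ge LZ/(64n)$ at every round $r\ge L$, and the output of the stage has

$$z_{i+1}\ge\frac{LZ}{128n}\ge2^{-12}\frac{D^2}{n}Z .$$

Multiplying these factors along the block proves the lemma. ∎

Put $\rho=D^2S/R\le1$. For a block of at most $S'\ge1$ stages, the AM–GM inequality bounds the product in Lemma 7 below by $\big(2^{-12}/(1+R/(S'D^2))\big)^{S'}$. Hence the product is at least

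$$(2^{-13}\rho)^S\ \text{ for at most }S\text{ stages},\qquad(2^{-14}\rho)^{S-1}\ \text{ for at most }S-1\text{ stages}.\tag{5}$$

### A.3 Proof of Theorem 1

Write $H_S=H_S(2^{-15})$. Lemma 4 gives the term $HB^2/(KR)$. If $\mathcal E\ge HB^2/(48R)$, we are done, so assume otherwise.

Lemma 5 then gives $\mathcal E\ge\zeta_\star B/(48\sqrt R)$, which is the last term of $\Psi_S$. It follows that $\zeta_\star<HB/\sqrt R$. Together with Lemma 4, this yields

$$\frac{\zeta_\star^2}H\le48\,\mathcal E,\qquad\mathcal T\ge\frac{B^2}{16\,\mathcal E}.\tag{6}$$

*The first term of $\Psi_S$.* Take $f=0$, so that $z^\star=0$. Apply Lemma 7 to the whole schedule, with $h_J=H$. By (2), (5) and $\rho\ge D^2/R$,

$$\mathcal E\ge\frac{HB^2}{3D^2}(2^{-13}\rho)^{2S}\succeq\frac{D^2H_SB^2}{R^2}.$$

*The middle term.* Take $f=\zeta_\star/D^2$, and choose a stage $s$ with $\mathcal T_s\ge\mathcal T/S$. Apply Lemma 7 to the stages after $s$, with $h_J=H$.

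At round $r$ of stage $s$, (3), (4) and $r,L\le R$ give

$$z_1\ge\frac\omega2\,\beta\eta kf\min\{r,L\}\ge\frac{fL}{3R}\,\beta\eta k\,r .$$

So the output of stage $s$ has $z_1\ge\zeta_\star\mathcal T_s/(96R)$. By (5) and $S\le2^{S-1}$, the final output has

$$z_J\ge(2^{-15}\rho)^{S-1}\frac{\zeta_\star\mathcal T}{96R}.$$

On the other hand, (2), $z_J^\star\le\zeta_\star/(3H)$ and (6) give

$$z_J\le\frac{\zeta_\star}{3H}+\sqrt{\frac{3\mathcal E}{H}}\le5\sqrt{\frac{\mathcal E}{H}} .$$

Combining the last two displays with $\mathcal T\ge B^2/(16\mathcal E)$ yields $\mathcal E^3\succeq H_S\zeta_\star^2B^4/R^2$.

Thus $\mathcal E$ dominates each of the four terms up to a constant, and hence also their sum. ∎

### A.4 Proof of Proposition 1

The first two terms come from Lemmas 4 and 5. For the third, take $J=1$, $h_1=H$ and $f=0$. By (3), the output has

$$z_1\ge(1-8/D^2)^R\,\frac BD\ge e^{-16R/D^2}\,\frac BD .$$

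Now apply (2). ∎

### A.5 Proof of the Lower Bound in Proposition 2

Take $f=0$. Apply Lemma 7 to the first stage only, with $h_J=HD^2/(16R)\le H$. The output of that stage has $z_J\ge2^{-13}DB/R$.

In the mini-batch stage, $\theta$ is linear, so $\theta(h_J)\le2h_J/H$ and $\alpha_J\le1/(2R)$. This stage therefore retains at least half of $z_J$. By (2), $\mathcal E\succeq D^4HB^2/R^3$. Lemma 4 supplies the other term. ∎

## B Missing Proofs from Section 4

Throughout, $F^\star=0$. All second moments below are finite, since the gradients are Lipschitz and the noise has bounded variance.

### B.1 Proof of Lemma 1

Let $T=D^2s$, $p=\operatorname{prox}_T(x)$ and $v=\nabla F(p)$. Then $x-p=Tv$ and $\Phi_T(x)=F(p)+\frac T2\|v\|^2$. By convexity and Young's inequality,

$$F_m(q_m)+\frac{\|q_m-x\|^2}{2s}\ge F_m(p)+\langle\nabla F_m(p),x-p\rangle-\frac s2\|\nabla F_m(p)\|^2 .$$

Average over $m$ and apply Assumption 1 at $p$. The right side becomes at least

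$$F(p)+T\|v\|^2-\frac s2\big(\zeta_\star^2+D^2\|v\|^2\big)=\Phi_T(x)-\frac{s\zeta_\star^2}2.\qquad∎$$

### B.2 One Round, and the Proof of Lemma 2

Consider one SGD step $x\mapsto x'$ on $F_m$, with $\eta\le1/H$. Convexity and smoothness give, for every $u$,

$$\mathbb E\|x'-u\|^2\le\|x-u\|^2-2\eta\big(F_m(x)-F_m(u)\big)+\eta^2\|\nabla F_m(x)\|^2+\eta^2\sigma^2,$$

$$\mathbb EF_m(x')\le F_m(x)-\tfrac\eta2\|\nabla F_m(x)\|^2+\tfrac\eta2\sigma^2 .$$

Adding $2\eta$ times the second inequality to the first, we get

$$\mathbb E\big[\|x'-u\|^2+2\eta\big(F_m(x')-F_m(u)\big)\big]\le\|x-u\|^2+2\eta^2\sigma^2.\tag{7}$$

Now condition on the start $x$ of a vanilla round, and let $x^m_1,\dots,x^m_K$ be the local iterates. Choose $k_m\in[K]$ to minimize $\mathbb EF_m(x^m_k)$ over $k$. This index is deterministic given $x$. Define

$$q_m=x^m_{k_m},\qquad P=\frac1M\sum_mF_m(q_m),\qquad V=\frac1M\sum_m\|q_m-x_+\|^2,\qquad W=P+\frac V{8t}+2t\zeta_\star^2 .$$

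Summing (7) over all $K$ steps and averaging over the machines gives

$$\mathbb E\Big[\frac1M\sum_m\|x^m_K-u\|^2+2tP\Big]\le\|x-u\|^2+2tF(u)+\frac{2t^2\sigma^2}K .$$

Summing (7) over the steps after $k_m$, with $u=q_m$, gives $\mathbb E\|x_K^m-q_m\|^2\le2t^2\sigma^2/K$ by the choice of $k_m$. Since $x_+$ is the mean of the $x_K^m$,

$$\frac1M\sum_m\|x^m_K-u\|^2=\|x_+-u\|^2+\frac1M\sum_m\|x_K^m-x_+\|^2\ge\|x_+-u\|^2+\frac V2-\frac1M\sum_m\|x_K^m-q_m\|^2 .$$

These three facts show that, for every $u$ determined before the round,

$$\mathbb E\Big[\|x_+-u\|^2+\frac V4+2tW\Big]\le\|x-u\|^2+2tF(u)+4t^2\nu^2.\tag{8}$$

We also have the pointwise bounds

$$\Phi_{4D^2t}(x_+)\le W,\qquad F(x_+)\le2W+2HV.\tag{9}$$

The first is Lemma 1 with $s=4t$. For the second, smoothness and convexity give $\frac1M\sum_m\|\nabla F_m(x_+)-\nabla F_m(x^\star)\|^2\le2HF(x_+)$, where $x^\star$ minimizes $F$. By Assumption 1 at $x^\star$, the root mean square of the $\nabla F_m(x_+)$ is then at most $\zeta_\star+\sqrt{2HF(x_+)}$. Convexity, Cauchy–Schwarz and Young's inequality give

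$$F(x_+)\le P+\big(\zeta_\star+\sqrt{2HF(x_+)}\big)\sqrt V\le W+\tfrac12F(x_+)+HV,$$

which proves (9).

Finally, take $u=\operatorname{prox}_T(x)$ in (8). Divide by $2T$ and add $(1-t/T)F(u)$ to both sides:

$$\mathbb E\Big[\Big(1-\frac tT\Big)\Big(F(u)+\frac{\|x_+-u\|^2}{2(T-t)}\Big)+\frac tTW+\frac V{8T}\Big]\le\Phi_T(x)+\frac{2t^2\nu^2}T .$$

The factor multiplying $1-t/T$ is at least $\Phi_{T-t}(x_+)$. So is $W$, by (9) and $T-t\ge4D^2t$. Hence

$$\mathbb E\Big[\Phi_{T-t}(x_+)+\frac V{8T}\Big]\le\Phi_T(x)+\frac{2t^2\nu^2}T,\tag{10}$$

which implies Lemma 2. ∎

### B.3 Proof of Lemma 3

Fix $T=5D^2t$ and $\xi=2t^2\nu^2/T$. Note that $2t\nu^2=5D^2\xi\le n\xi$. Let $V_r$ and $W_r$ be the quantities of Appendix B.2 for round $r$. Define

$$p_r=\operatorname{prox}_{T-t}(x_r),\qquad\phi_r=\mathbb E\,\Phi_T(x_r),\qquad\delta_r=\mathbb E\Big[\frac{t\|x_r-p_r\|^2}{2T^2}+\frac{V_r}{8T}\Big].$$

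Using $p_r$ as a candidate in the definition of $\Phi_T(x_r)$ shows that $\Phi_{T-t}(x_r)\ge\Phi_T(x_r)+t\|x_r-p_r\|^2/(2T^2)$. Also $F(p_r)\le\Phi_{T-t}(x_r)$. So (9) and (10) give

$$\phi_r+\delta_r\le\phi_{r-1}+\xi,\qquad\mathbb EF(p_r)\le\phi_{r-1}+\xi,\qquad\max\{F(p_r),\Phi_T(x_r)\}\le W_r.\tag{11}$$

Sum (8) with $u=\operatorname{prox}_U(y)$, first over $n$ rounds and then over all $3n$ rounds. Since $W_r\ge0$,

$$\frac1n\sum_{r=1}^n\mathbb EW_r\le\Phi_U(y)+2t\nu^2,\qquad\frac1n\sum_{r=2n+1}^{3n}\mathbb EW_r\le e.\tag{12}$$

In particular, some $r\in[n]$ has $\phi_r\le\Phi_U(y)+2t\nu^2$. By (11),

$$\phi_n\le\Phi_U(y)+2t\nu^2+n\xi.\tag{13}$$

Let $\hat p$ be the average of $p_{2n+1},\dots,p_{3n}$, and let $\Sigma=\sum_{r=2n+1}^{3n}\delta_r$. By Jensen's inequality and the definition of $\delta_r$,

$$\mathbb E\|\hat y-\hat p\|^2\le\frac{50D^4t}n\Sigma,\qquad\frac1n\sum_{r=2n+1}^{3n}\mathbb EV_r\le\frac{40D^2t}n\Sigma.\tag{14}$$

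*Parts (a) and (b).* By (11), (13) and $\phi_{3n}\ge0$, we have $\Sigma\le e+3n\xi$. The two quantities in (14) are therefore at most $60D^2Q$ and $48Q$. Part (a) follows from convexity, (9) and (12). For (b), use $\hat p$ as a candidate in $\Phi_a(\hat y)$, noting that $\mathbb EF(\hat p)\le e$ by (11) and (12).

*Part (c).* Let $\Delta=\sum_{r=n+1}^{2n}\delta_r$. For $2n<r\le3n$, (11) gives $\mathbb EF(p_r)\le\phi_n-\Delta+2n\xi$. With (13),

$$\mathbb EF(\hat p)\le\Phi_U(y)-\Delta+4n\xi.\tag{15}$$

It remains to bound the descent $\Sigma$ in the last third by the descent $\Delta$ in the middle third.

Choose $j\in\{n+1,\dots,2n\}$ with $\delta_j\le\Delta/n$. Put

$$p=p_j,\qquad v=\nabla F(p),\qquad G=\mathbb E\|v\|^2,\qquad\Theta=3nt\ge T.$$

Since $x_j-p=(T-t)v$ and $T-t\ge\frac45T$, we have

$$\delta_j\ge\tfrac14tG,\qquad\phi_j\le\mathbb EF(p)+\tfrac12\Theta G .$$

Replacing $F$ by its tangent at $p$ in the definition of $\Phi_T$ gives, for every $x$,

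$$\Phi_T(x)\ge F(p)+\langle v,x-p\rangle-\frac T2\|v\|^2\ge F(p)-\frac{\|x-p\|^2}{4\Theta}-\frac32\Theta\|v\|^2.\tag{16}$$

Let $X=\max_{j\le r\le3n}\mathbb E\|x_r-p\|^2$. Sum (8) with $u=p$ from round $j+1$ up to the maximizing round, and bound $W_r$ below using (11) and (16). This gives

$$X\le\Theta^2G+2\Theta\Big(\frac X{4\Theta}+\frac32\Theta G\Big)+4\Theta t\nu^2,$$

so $X\le8\Theta^2G+8\Theta t\nu^2$. Applying (16) at $x_{3n}$ now yields

$$\phi_j-\phi_{3n}\le4\Theta G+2t\nu^2\le48n\delta_j+n\xi\le48\Delta+n\xi .$$

By (11), $\Sigma\le\phi_j-\phi_{3n}+2n\xi\le48\Delta+3n\xi$. Finally, (14) and (15) give

$$\mathbb E\,\Phi_{\lambda U}(\hat y)\le\mathbb EF(\hat p)+\frac{\mathbb E\|\hat y-\hat p\|^2}{2\lambda U}\le\mathbb EF(\hat p)+\frac\Sigma{48}\le\Phi_U(y)+5n\xi ,$$

and $5n\xi=2U\nu^2/D^2$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

Every stage has the form in Lemma 3. The first has $3n_1$ rounds and each of the others has $3n$, where $n_1=\lfloor R/6\rfloor$ and $n=\lfloor R/(6S)\rfloor$. The total length is at most $R$, and $n_1\ge n\ge R/(12S)\ge50D^2$. Thus $\lambda=1200D^4/n^2$ satisfies $\lambda\le\frac12$ and $H\lambda^{S-1}\le H_S:=H_S(600)$.

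Let the first stage use $\eta=t/K$, for some $t\le K/H$ chosen below. Put

$$e=\frac{3B^2}{2n_1t}+6t\nu^2,\qquad Q=\frac{D^2te}{n_1}+t^2\nu^2 .$$

Lemma 3 applies with these values, because $\Phi_U(0)\le B^2/(2U)$. Also $Q\le te$ and $Q\preceq D^2B^2/R^2+t^2\nu^2$. We claim that

$$\mathbb EF(\hat x)\le194e+100H\lambda^{S-1}Q.\tag{17}$$

For $S=1$, this follows from Lemma 3(a).

For $S\ge2$, let $y_s$ be the output of stage $s$. For $s\ge2$, set

$$U_s=\lambda^{s-2}\frac{D^2Q}{e},\qquad t_s=\frac{U_s}n,$$

and use the step size $t_s/K$ in stage $s$. Since $U_2\le D^2t$, we have $t_s\le D^2t/n\le t$. The step sizes are therefore nonincreasing and at most $1/H$.

Lemma 3(b) gives $\mathbb E\,\Phi_{U_2}(y_1)\le31e$. Applying Lemma 3(c) conditionally to stages $2,\dots,S-1$, we get

$$\mathbb E\,\Phi_{U_S}(y_{S-1})\le31e+\frac{2\nu^2}{D^2}\sum_{s\ge2}U_s\le31e+4t\nu^2\le32e .$$

Apply Lemma 3(a) conditionally to the last stage, with $e'=3\Phi_{U_S}(y_{S-1})+6t_S\nu^2$ and the corresponding $Q'$. Then $\mathbb Ee'\le97e$. Since $t_S\nu^2\le D^2e/n$,

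$$\mathbb EQ'\le\frac{98D^2t_Se}n=\frac{98D^4}{n^2}\lambda^{S-2}Q\le\lambda^{S-1}Q .$$

This proves (17). Consequently,

$$\mathbb EF(\hat x)\preceq\frac{B^2}{tR}+t\nu^2+H_St^2\nu^2+\frac{D^2H_SB^2}{R^2}.$$

Theorem 2 follows on choosing

$$t=\min\Big\{\frac KH,\ \frac B{\nu\sqrt R},\ \Big(\frac{B^2}{H_S\nu^2R}\Big)^{1/3}\Big\}.$$

For Corollary 1, the stated $S$ gives $H_S\le4^{1-S}H\le16He^{-R/(1200D^2)}$. The middle term of $\Psi_S$ equals $(H_SB^2/R)^{1/3}(\nu B/\sqrt R)^{2/3}$, which is at most $H_SB^2/R+\nu B/\sqrt R$. Finally, $D^2/R^2\le1/R\le1/D^2$. ∎

### B.5 Proof of the Upper Bound in Proposition 2

Run the first stage of Appendix B.4 with $t=K/H$. Then take $n'=\lfloor R/2\rfloor$ gradient steps on $F$ with step size $1/H$, and output the last iterate.

These steps do not increase $F$. Summing (7) for $F$, with $\sigma=0$, therefore gives $F(\hat x)\le\Phi_{n'/H}(y_1)$. By Lemma 3(b),

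$$F(\hat x)\le e+\frac{30D^2HQ}{n'}\preceq\frac{HB^2}{KR}+\frac{D^4HB^2}{R^3}.\qquad∎$$

### B.6 Proof of Proposition 3

Let $T_0=\min\{KR/(4H),\ B\sqrt R/\nu\}$. In round $r$, use $\eta_r=t_r/K$, where

$$t_r=\min\Big\{\frac{4\sqrt{T_0T_{r-1}}}R,\ \frac{T_{r-1}}{5D^2}\Big\},\qquad T_r=T_{r-1}-t_r .$$

These step sizes are nonincreasing and at most $1/H$. Since $t_r^2/T_{r-1}\le16T_0/R^2$, Lemma 2 gives

$$\mathbb E\,\Phi_{T_R}(x_R)\le\frac{B^2}{2T_0}+\frac{32T_0\nu^2}R\le\frac{33B^2}{T_0}.$$

Whenever the first expression attains the minimum defining $t_r$, we have $\sqrt{T_{r-1}}-\sqrt{T_r}\ge2\sqrt{T_0}/R$. This can happen in at most $R/2$ rounds. In every other round, $T_r=(1-\frac1{5D^2})T_{r-1}$. Hence $T_R\le T_0e^{-R/(10D^2)}$.

Smoothness and $\|\nabla F(u)\|^2\le2HF(u)$ imply, for all $x,u$ and $T>0$,

$$F(x)\le\Big(\sqrt{F(u)}+\sqrt{H/2}\,\|x-u\|\Big)^2\le(1+HT)\Big(F(u)+\frac{\|x-u\|^2}{2T}\Big).$$

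So $F\le(1+HT_R)\Phi_{T_R}$, and

$$\mathbb EF(x_R)\le\frac{33B^2}{T_0}+33HB^2e^{-R/(10D^2)} .$$

Substituting the value of $T_0$ completes the proof. ∎
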